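\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\M{\mathcal M}
\def\E{\mathbb E}
\def\F{\mathcal F}
\def\d{\mathrm d}
\def\ddc{\d\d^c}
\def\Var{\mathbb V\mathrm{ar}}
\def\HS{\mathrm{HS}}
\def\KE{\mathrm{KE}}
\def\dist{\operatorname{dist}}
\def\dv{\operatorname{div}}
\def\epsilon{\varepsilon}
\def\leq{\leqslant}
\def\geq{\geqslant}

\title{Monte Carlo for the complex Monge--Amp\`ere equation:\\ the optimal rate from independent nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
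\maketitle

\begin{abstract}
Let $L$ be a positive line bundle over a compact complex manifold of dimension $d$, and let $\mu$ be a smooth volume form. Draw from $\mu$ just enough independent points to determine a holomorphic section $\ell$ of $L^k$ that vanishes at all of them. We prove that for $d\geq2$, the weight $k^{-1}\log|\ell|^2$ approximates Yau's solution of the Monge--Amp\`ere equation for $\mu$ with mean $L^1$ error $k^{-1+o(1)}$. The exponent is optimal, since every section of $L^k$ has error at least $c/k$. On the Riemann sphere, by contrast, the error has order $k^{-1/2}$. The reason is a delocalization phenomenon for Lagrange interpolation at independent nodes, which we derive from an infrared bound. We also prove that Berman's canonical point process approximates the K\"ahler--Einstein volume form and metric with bias $O(k^{-1+\epsilon})$, in every dimension.
\end{abstract}

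\tableofcontents

\section{Introduction}

Randomized methods on a compact complex manifold are used for two tasks: computing integrals against a volume form, and computing the K\"ahler metric that has this volume form. The Slater determinant of a line bundle $L^k$ connects the two. For the first task, \citet{LB} fix a metric on $L$ and draw quadrature nodes from the squared determinant, that is, from the Bergman ensemble. They divide the integrand by the Bergman kernel to remove the bias, and they obtain a fast central limit theorem from that of \citet{Ber18}. Their weights are asymptotically equal exactly when the metric solves the Monge--Amp\`ere equation of the target measure.

This method takes the metric and its Bergman kernel as inputs, and \citet{LB} point to the lack of an explicit kernel as an obstacle to using it. In the main geometric examples, even the metric is unknown. On a Calabi--Yau manifold one knows only its volume form, and on a canonically polarized manifold one knows neither. The determinant, on the other hand, can be evaluated in any basis of sections.

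In this paper we determine how accurately the determinant alone recovers the metric. For integration, repulsion between the nodes is what improves the rate. For the metric, we find that repulsion is unnecessary from complex dimension two onwards: independent nodes already achieve the best possible exponent.

\subsection{Main result}

Let $\M$ be a connected compact complex manifold of dimension $d$, let $L\to\M$ be a positive line bundle, and let $\mu$ be a smooth positive volume form of mass one. By the theorem of \citet{Yau}, there is a smooth weight $\phi$ on $L$, unique up to a constant, such that
\begin{equation}\label{eq:MA}
\omega:=\ddc\phi>0,\qquad \mu=\frac{\omega^d}{\int_\M\omega^d}.
\end{equation}
Set $N=\dim H^0(\M,L^k)\asymp k^d$. For a basis $(s_i)$ of this space, let
\[
\Psi(x_1,\dots,x_N)=\det(s_i(x_j)).
\]
Let $X_2,\dots,X_N$ be independent with law $\mu$. Almost surely, $\ell=\Psi(\cdot,X_2,\dots,X_N)$ spans the space of sections that vanish at these points. Our estimator of $\phi$ is the singular weight
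\[
\widehat\phi_k=\frac1k\log|\ell|^2+\text{constant}.
\]
We fix the constants in $\phi$ and $\widehat\phi_k$ by requiring that their differences with some reference weight have $\mu$-mean zero. Finding $\ell$ takes one linear solve, and involves no metric and no Gram matrix. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and we always assume that $k$ is large.

\begin{theorem}\label{thm:main}
Assume $d\geq2$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$,
\[
\E\|\widehat\phi_k-\phi\|_1\leq\|\E\widehat\phi_k-\phi\|_1+\Big(\E\|\widehat\phi_k-\E\widehat\phi_k\|_2^2\Big)^{1/2}\leq C_\epsilon k^{-1+\epsilon}.
\]
\item[(ii)] There is $c>0$ such that every nonzero $s\in H^0(\M,L^k)$ and every $a\in\mathbb R$ satisfy
\[
\|k^{-1}\log|s|^2-a-\phi\|_1\geq c/k.
\]
\item[(iii)] For every smooth real function $f$,
\[
\Var\Big(\int_\M f\,(\widehat\phi_k-\phi)\,\d\mu\Big)\leq C\|f\|_\infty^2\frac{(\log N)^2}{N}.
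\]
\end{enumerate}
\end{theorem}

By the Poincar\'e--Lelong formula, (i) has a geometric consequence.

\begin{corollary}\label{cor:divisor}
Assume $d\geq2$, and let $Z$ be the divisor of $L^k$ through $X_2,\dots,X_N$. With $\Theta$ ranging over $(d-1,d-1)$-forms,
\[
\E\sup_{\|\Theta\|_{\mathscr C^2}\leq1}\Big|\frac1k\int_Z\Theta-\int_\M\omega\wedge\Theta\Big|\leq C_\epsilon k^{-1+\epsilon}.
\]
\end{corollary}

We make three comments. First, when $\mu$ is the canonical volume form of a Calabi--Yau manifold, $\omega$ is the Ricci-flat metric. One random hypersurface therefore approximates this metric with an explicit rate.

Second, the restriction on $d$ is necessary. On the Riemann sphere, the mean error is asymptotic to $\sqrt{2/(\pi k)}$.

Third, (i) is a delocalization theorem. The section $\ell$ is the null vector of the random matrix $(s_i(X_j))$, whose columns are concentrated at the scale $k^{-1/2}$ of the distance between neighbouring nodes. Exponential localization of $\ell$ on that scale would give an error of order $k^{-1/2}$, so the mere convergence of $\widehat\phi_k$ does not exclude it. Theorem~\ref{thm:main} says that $|\ell|_{k\phi}$ varies only by a factor $\exp(k^{o(1)})$ on most of $\M$. On projective space we improve this factor to $\exp((\log k)^4)$; see Section~\ref{sec:example}.

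\subsection{Gibbs measures and K\"ahler--Einstein metrics}

Independent nodes and the Bergman ensemble are the cases $\beta=0$ and $\beta=2$ of the probability measures
\begin{equation}\label{eq:gibbs}
\d\mathcal P_{k,\beta}\propto|\Psi|_{k\phi}^{\beta}\,\d\mu^{\otimes N}.
\end{equation}
Let $\rho_{k,\beta}$ be the density of one node with respect to $\mu$. Thus $N\rho_{k,2}$ is the Bergman kernel on the diagonal. Our bound on the bias holds for the whole family.

\begin{theorem}\label{thm:bias}
Let $d\geq1$ and assume \eqref{eq:MA}. For every $\epsilon>0$ and every smooth $f$, uniformly in $\beta\in(0,2]$,
\[
\|\rho_{k,\beta}-1\|_1\leq C_\epsilon\,\beta k^\epsilon,\qquad
\Big|\int_\M f\,(\rho_{k,\beta}-1)\,\d\mu\Big|\leq C_{\epsilon,f}\,k^{-1+\epsilon}.
\]
\end{theorem}

The exponent $-1$ is attained at $\beta=2$ when the scalar curvature of $\omega$ is not constant.

Suppose now that $L=K_\M$ is positive. Then $|\Psi|^{2/k}$ is intrinsically a measure on $\M^N$, and its normalization is the canonical point process of \citet{Ber17}. Let $\mu_k$ be its one-point marginal, and let $\omega_k=\ddc\log\mu_k$ in local coordinates. Let $\omega_\KE\in c_1(K_\M)$ be the K\"ahler--Einstein metric \citep{Aub,Yau}, with normalized volume form $\mu_\KE$.

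\begin{corollary}\label{cor:KE}
For every $\epsilon>0$,
\[
\|\mu_k-\mu_\KE\|_{\mathrm{TV}}+\sup_{\|\Theta\|_{\mathscr C^2}\leq1}\Big|\int_\M(\omega_k-\omega_\KE)\wedge\Theta\Big|\leq C_\epsilon k^{-1+\epsilon}.
\]
If $(X_1,\dots,X_N)$ is the canonical point process and $f$ is real and continuous, then
\[
\E\Big|\frac1N\sum_{i=1}^Nf(X_i)-\int_\M f\,\d\mu_\KE\Big|^2\leq\|f\|_\infty^2\Big(\frac1N+C_\epsilon k^{-2+\epsilon}\Big).
\]
\end{corollary}

On complex surfaces, this kernel-free rule integrates against the unknown measure $\mu_\KE$ with mean squared error $O(N^{-1+\epsilon})$.

\subsection{Relation to previous work}

The closest work is that of \citet{Ber17}. He proves $\mu_k\to\mu_\KE$ and $\omega_k\to\omega_\KE$ through a large deviation principle, which gives no rate. By formally letting $\beta k\to0$, he also proposes $\E\widehat\phi_k$ as a conjectural approximation of the solution of \eqref{eq:MA}; see also \citet{Ber20}. Theorem~\ref{thm:main} contains this convergence. Its contribution is the optimal exponent, attained by a single sample, and the change of exponent between $d=1$ and $d\geq2$.

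At fixed $\beta$, quantitative equidistribution of the nodes is studied by \citet{CMMO} and \citet{DN}. \citet{Kor} extends the quadrature of \citet{LB} to symplectic manifolds. A standard numerical approach to \eqref{eq:MA} uses balanced metrics, which are computed by iterating Gram matrices \citep{Don09,DKLR}.

Zeros of Gaussian sections also equidistribute towards $\omega$ \citep{SZ}, at speed $\log k/k$ \citep{DMM}. There, however, $\phi$ is needed to define the Gaussian law. \citet{SZZ} condition such a section to vanish at a fixed number of points. In our setting the points determine the section entirely.

Several of our tools have precedents. The bias estimate uses convexity along geodesics of K\"ahler metrics \citep{Don99}, in the spirit of \citet{BB}, and Step~3 of its proof is the curvature computation of \citet{Bern}. For the variance we reveal the nodes one at a time, as in trickle-down arguments \citep{Opp,AKV}. The deduction of long-range order from an infrared bound goes back to \citet{FSS}, where the bound comes from reflection positivity. Ours comes from the plurisubharmonicity of $\log|\Psi|$ in all the nodes jointly.

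\subsection{Outline of the paper}

Section~\ref{sec:prelim} collects estimates on plurisubharmonic functions and bounds the determinant from below. Section~\ref{sec:bias} treats the bias, and Section~\ref{sec:var} the variance. The main results are assembled in Section~\ref{sec:proofs}. Section~\ref{sec:example} specializes them to polynomial interpolation, and Section~\ref{sec:conclusion} lists what remains open.

\section{Slater determinants and their potentials}\label{sec:prelim}

\subsection{Definitions}

We use $\ddc=\frac{i}{2\pi}\partial\bar\partial$ and $g_{a\bar b}=\partial_a\partial_{\bar b}\phi$. For a $(1,0)$-vector field $v$, set $|v|^2=g_{a\bar b}v^a\bar v^b$, and define $\dv v$ by $\int v(f)\,\d\mu=-\int f\dv v\,\d\mu$. Let $\nabla f=g^{a\bar b}(\partial_{\bar b}f)\partial_a$ and $\Delta=\dv\nabla=g^{a\bar b}\partial_a\partial_{\bar b}$. The nonzero eigenvalues of $-\Delta$ are $\lambda_1\leq\lambda_2\leq\cdots$, with real orthonormal eigenfunctions $e_j$. Balls $B(x,r)$ are geodesic. The positive constants $C,c$ depend only on $(\M,L,\mu)$, and on $\epsilon$ where it appears. A \emph{dyadic radius} is an element of $\{1,\frac12,\frac14,\dots\}$.

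The basis $(s_i)$ does not affect our statements, so we take it orthonormal for $(k\phi,\mu)$. By \eqref{eq:MA} and the diagonal expansion of the Bergman kernel \citep[Theorem 4.1.1]{MM},
\begin{equation}\label{eq:TYZ}
\mathcal B_k:=\sum_i|s_i|^2_{k\phi}=N(1+O(1/k))\quad\text{uniformly on }\M.
\end{equation}
The function $H=\log|\Psi|^2_{k\phi}$ on $\M^N$ is symmetric and square integrable. The Cauchy--Binet formula and Hadamard's inequality give
\begin{equation}\label{eq:Hupper}
\int e^H\d\mu^{\otimes N}=N!,\qquad H\leq CN\log k.
\end{equation}

Let $\mathrm{PSH}_k$ be the set of functions $\psi\not\equiv-\infty$ on $\M$ such that $\psi+k\phi$ is plurisubharmonic in each trivialization. In each variable, $H$ belongs to $\mathrm{PSH}_k$ unless it is identically $-\infty$. By the standard compactness of this class \citep[Chapter 8]{GZ},
\begin{equation}\label{eq:compact}
\|\psi-\sup\psi\|_2\leq Ck,\qquad\psi\in\mathrm{PSH}_k.
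\end{equation}
The functions to be estimated are
\[
u=k(\widehat\phi_k-\phi)=H(\cdot,X_2,\dots,X_N)-\int H(x,X_2,\dots,X_N)\,\d\mu(x),\qquad \bar u=\E u.
\]
Both lie in $\mathrm{PSH}_k$ and have mean zero.

\subsection{Local masses}

For $\psi\in\mathrm{PSH}_k$, the measure $m_\psi=(\Delta\psi+kd)\mu$ is positive and has mass $kd$. It is the trace measure of the closed positive current $k\omega+\ddc\psi$. Set
\[
D^\psi_r(x)=r^{2-2d}\,m_\psi(B(x,r)).
\]
Lelong's monotonicity formula \citep[Chapter III, Section 5]{Dem}, applied in finitely many charts, and Fubini's theorem give
\begin{equation}\label{eq:Lelong}
D^\psi_r\leq CD^\psi_R,\qquad D^\psi_r\leq Ck,\qquad\int D_r^\psi\,\d\mu\leq Ckr^2\qquad(0<r\leq R\leq25).
\end{equation}
For the zero function, fix $C_1$ such that $D^0_r\leq C_1kR^2$ whenever $r\leq25R$.

The next lemma says that a large local mass forces $\psi$ to be far from any function with small local mass.

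\begin{lemma}\label{lem:tail}
There is a constant $C_0$ with the following property. Let $\psi,\psi_0\in\mathrm{PSH}_k$, $0<r\leq R\leq5$ and $t>0$, and set $S=\{D^\psi_R>C_0t\}\cap\{D^{\psi_0}_{5R}\leq t\}$. Then
\[
\int_SD^\psi_r\,\d\mu\leq C\,\frac{r^2}{R^2}\,t^{1-p}\,\|\psi-\psi_0\|_p^p,\qquad p=1,2.
\]
\end{lemma}

\begin{proof}
Let $S'=\bigcup_{x\in S}B(x,R)$. For $y\in S'$, the set $S'\cap B(y,2R)$ contains a ball of radius $R$. Two applications of Fubini's theorem therefore give
\begin{equation}\label{eq:averaging}
\int_SD^\psi_r\,\d\mu\leq Cr^2m_\psi(S')\leq C\frac{r^2}{R^2}\int_{S'}D^\psi_{2R}\,\d\mu.
\end{equation}
Let $x\in S$ and $y\in B(x,R)$. Choose a cutoff $0\leq\zeta\leq1$ that equals $1$ on $B(y,2R)$, is supported in $B(y,4R)\subset B(x,5R)$, and satisfies $|\Delta\zeta|\leq CR^{-2}$. Testing $m_\psi-m_{\psi_0}$ against $\zeta$ gives the upper bound in
\[
2^{2-2d}C_0t\leq D^\psi_{2R}(y)\leq Ct+Ca(y),\qquad a(y):=R^{-2d}\int_{B(y,4R)}|\psi-\psi_0|\,\d\mu.
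\]
The lower bound holds because $B(x,R)\subset B(y,2R)$. If $C_0$ is large, it follows that $t\leq D^\psi_{2R}\leq Ca$ on $S'$, and so $D^\psi_{2R}\leq Ct^{1-p}a^p$ there. Insert this in \eqref{eq:averaging} and use $\|a\|_p\leq C\|\psi-\psi_0\|_p$.
\end{proof}

We shall combine the lemma with a decomposition into layers. For fixed $\Gamma>0$, any $R_0>0$ and any number $0\leq D\leq Ck$,
\begin{equation}\label{eq:layers}
D\leq C_\Gamma kR_0^2+C_\Gamma\sum_{R\geq R_0\text{ dyadic}}kR^2\,\mathbf 1_{\{D>\Gamma kR^2\}}.
\end{equation}
To see this, consider the largest dyadic $R\geq R_0$ with $D>\Gamma kR^2$, if there is one.

\begin{corollary}\label{cor:small}
If $\psi\in\mathrm{PSH}_k$ and $r\leq k^{-1/2}$, then $\|D_r^\psi\|_2^2\leq Ckr^2(1+\|\psi\|_1\log k)$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:layers} to one factor $D^\psi_r$, with $R_0=k^{-1/2}$ and $\Gamma$ large. By \eqref{eq:Lelong}, $D_r^\psi>\Gamma kR^2$ implies $D^\psi_R>C_0C_1kR^2$. Lemma~\ref{lem:tail}, with $\psi_0=0$ and $p=1$, then bounds the contribution of each of the $O(\log k)$ layers by $Ckr^2\|\psi\|_1$.
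\end{proof}

\subsection{The determinant at independent nodes}

The trivial lower bound on the mean of $H$ has order $-kN$. We now gain a factor of almost $k$.

\begin{proposition}\label{prop:det}
For every $d\geq1$, we have $\int H\,\d\mu^{\otimes N}\geq-CN(\log k)^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: matching with a good configuration.} We use heat smoothing as in \citet{AST}. The inequality $W_2(\nu,\mu)\leq2\|\nu-\mu\|_{\dot H^{-1}(\mu)}$ of \citet{Pey}, applied after running the heat flow for time $1/k$, gives for every probability measure $\nu$
\[
W_2^2(\nu,\mu)\leq\frac Ck+C\sum_j\frac{e^{-2\lambda_j/k}}{\lambda_j}\Big(\int e_j\,\d\nu\Big)^2.
\]
Let $\nu$ be the empirical measure of $N$ independent nodes, or of the Bergman ensemble $\mathcal P_{k,2}$. In both cases $\Var(\int e_j\,\d\nu)\leq C/N$; for the Bergman ensemble this follows from $\Var(\sum_ie_j(X_i))\leq\int e_j^2\mathcal B_k\,\d\mu$. The squares of the means sum to $O(k^{-2})$, by \eqref{eq:TYZ}. Weyl's law then gives $\E W_2^2(\nu,\mu)\leq C\log k/k$.

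Also $\mathcal P_{k,2}(H<0)\leq1/N!$. So there is a configuration $y\in\M^N$ with $H(y)\geq0$ whose empirical measure satisfies $W_2^2\leq C\log k/k$. Given $x\in\M^N$, relabel $y$ so as to minimize
\[
W(x)=k\sum_i\dist(x_i,y_i)^2.
\]
By the triangle inequality for $W_2$, we have $\int W\d\mu^{\otimes N}\leq CN\log k$.

\emph{Step 2: a holomorphic disc.} Fix a small radius $r_0$. At most $W/(kr_0^2)$ indices satisfy $\dist(x_i,y_i)\geq r_0$. We move the corresponding $y_i$ into $B(x_i,r_0)$, one at a time. By \eqref{eq:compact}, each move can be chosen so that $H$ decreases by at most $Ck$. The resulting configuration $y'$ satisfies $H(y')\geq-CW$ and $k\sum_i\dist(x_i,y_i')^2\leq W$.

Around each $x_i$, use a chart from a fixed finite atlas. If $r_0$ is small, then $x+z(y'-x)$ is defined for complex $|z|<3$. For a suitable $C$, the function
\[
h(z)=H(x+z(y'-x))+CW|z|^2
\]
is subharmonic. Hence $\mathfrak m(s)=\max_{|z|\leq s}h$ is convex in $\log s$. We know that $\mathfrak m(1)\geq-CW$, and that $\mathfrak m(2)\leq CN\log k+CW$ by \eqref{eq:Hupper}. For $s=ck^{-d-2}$, convexity gives
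\begin{equation}\label{eq:threecircles}
\mathfrak m(s)\geq\mathfrak m(1)-\log_2(1/s)\,(\mathfrak m(2)-\mathfrak m(1))\geq-C(W+N\log k)\log k.
\end{equation}

\emph{Step 3: removing the supremum.} Let $\delta=k^{-d-2}$. Let $H_j(x)$ be the maximum of $H$ when each of the first $j$ coordinates of $x$ may move by at most $\delta$. Thus $H_0=H$, and \eqref{eq:threecircles} gives $\int H_N\,\d\mu^{\otimes N}\geq-CN(\log k)^2$.

If $\psi\in\mathrm{PSH}_k$, then $\Delta\psi\geq-kd$, so $\psi\leq e^{\Delta/k}\psi+d$. By \eqref{eq:compact}, the function $e^{\Delta/k}\psi$ has Lipschitz constant at most $Ck^{d+3/2}$. Therefore
\[
\int\max_{\dist(x',x)\leq\delta}\psi(x')\,\d\mu(x)\leq\int\psi\,\d\mu+C.
\]
For almost every choice of the other variables, $H_{j-1}$ belongs to $\mathrm{PSH}_k$ as a function of $x_j$. Hence $\int H_j\leq\int H_{j-1}+C$. Summing over $j$ completes the proof.
\end{proof}

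\section{Bias of the Gibbs measures}\label{sec:bias}

In this section $d\geq1$. We write $\alpha=\beta/2\in(0,1]$, $\theta=\alpha k$ and $\rho=\rho_{k,\beta}$. Fix a sequence of constants $(c_j)$. Call a real function $f$ \emph{admissible} if, for some $r\in(0,1]$,
\begin{equation}\label{eq:admissible}
\|f\|_{\mathscr C^j}\leq c_jr^{2-j}\qquad\text{for all }j\geq0.
\end{equation}
The constants below may depend on $(c_j)$, but not on $r$ or $\alpha$.

\begin{proposition}\label{prop:ward}
For every $\epsilon>0$ and every admissible $f$,
\[
\Big|\int(\Delta f-\theta f)(\rho-1)\,\d\mu\Big|\leq C\alpha k^\epsilon(\log k)^2.
\]
\end{proposition}

The integral is the derivative of a free energy along a geodesic with initial velocity $f$. We show that this free energy is almost convex and has small increments, so its derivative is small.

\begin{proof}
\emph{Step 1: an approximate geodesic.} Choose $J$ with $\epsilon(J-1)\geq1$. We look for a path $\phi_t=\phi+\sum_{j=1}^Jt^jf_j$ with $f_1=f$. Write $\omega_t$, $\mu_t$, $\Delta_t$ for the K\"ahler form, normalized volume form and Laplacian of $\phi_t$. Let $v_t$ be the $\omega_t$-gradient of $\dot\phi_t$, and set
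\[
\gamma_t=\ddot\phi_t-|v_t|^2_{\omega_t}.
\]
Define $f_2,\dots,f_J$ by requiring that the Taylor coefficients of $\gamma_t$ vanish up to order $J-2$. Then $f_{j+2}$ is a sum of contractions of two gradients and finitely many complex Hessians of $f_1,\dots,f_{j+1}$. By induction and Leibniz's rule, each $f_j$ satisfies \eqref{eq:admissible} with the same $r$ and new constants.

Set $t_0=ck^{-\epsilon}$ with $c$ small. For $0\leq t\leq t_0$ we then have
\begin{equation}\label{eq:geodesic}
\tfrac12\omega\leq\omega_t\leq2\omega,\qquad|v_t|\leq C,\qquad|\gamma_t|\leq Ct^{J-1}\leq C/k.
\end{equation}
For a fixed smooth function $\chi$,
\begin{equation}\label{eq:variation}
\frac{\d}{\d t}\int\chi\,\d\mu_t=-\int v_t(\chi)\,\d\mu_t,\qquad
\frac{\d^2}{\d t^2}\int\chi\,\d\mu_t=\int\big(\chi_{a\bar b}v_t^a\bar v_t^b+\gamma_t\Delta_t\chi\big)\,\d\mu_t.
\end{equation}
The first identity holds because $\dot\mu_t=(\Delta_t\dot\phi_t)\mu_t$. For the second, Stokes' theorem shows that the second derivative of $\int\chi\,\omega_t^d$ is
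\[
d\int\ddot\phi_t\,\ddc\chi\wedge\omega_t^{d-1}-d(d-1)\int\d\dot\phi_t\wedge\d^c\dot\phi_t\wedge\ddc\chi\wedge\omega_t^{d-2}.
\]
One concludes with the identity $d(d-1)\,\xi\wedge\xi'\wedge\omega_t^{d-2}=(\operatorname{tr}\xi\operatorname{tr}\xi'-\langle\xi,\xi'\rangle)\,\omega_t^d$ for real $(1,1)$-forms.

\emph{Step 2: convexity.} Set $\mathcal Z_t=\int|\Psi|^{2\alpha}_{k\phi_t}\,\d\mu_t^{\otimes N}$. We claim that
\begin{equation}\label{eq:convex}
(\log\mathcal Z_t)''\geq-C\alpha N,\qquad0\leq t\leq t_0.
\end{equation}
Fix $t$, and compute norms with $\omega_t$. Put
\[
F=|\Psi|_{k\phi_t}^{2\alpha},\qquad V=(v_t(x_1),\dots,v_t(x_N)),\qquad b=-\frac{\mathcal Z_t'}{\mathcal Z_t}-\theta\sum_i\dot\phi_t(x_i).
\]
Let $F_{V\bar V}$ denote the complex Hessian of $F$ evaluated on $V$. The number $\mathcal Z_t(\log\mathcal Z_t)''$ is the second derivative of $s\mapsto e^{-(s-t)\mathcal Z_t'/\mathcal Z_t}\mathcal Z_s$ at $s=t$. We apply \eqref{eq:variation} in each variable and use $V(b)=-\theta|V|^2$. This gives
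\begin{align}
\mathcal Z_t(\log\mathcal Z_t)''={}&\int\Big(b^2F-2b\operatorname{Re}V(F)+F_{V\bar V}+\theta|V|^2F\Big)\d\mu_t^{\otimes N}\nonumber\\
&+\sum_i\int\gamma_t(x_i)\,(\Delta_{t,x_i}F-\theta F)\,\d\mu_t^{\otimes N},\label{eq:second}
\end{align}
where the derivatives of $F$ are distributions.

The function $F$ is the uniform limit, as $\delta\downarrow0$, of the smooth functions $e^\psi=(|\Psi|^2_{k\phi_t}+\delta)^\alpha$. For these, $\psi+\theta\sum_i\phi_t(x_i)$ is plurisubharmonic. With $e^\psi$ in place of $F$, the first integrand in \eqref{eq:second} equals
\[
e^\psi\big(|b-V(\psi)|^2+\psi_{V\bar V}+\theta|V|^2\big)\geq0.
\]
So the first integral is nonnegative.

The same approximation shows that $\Delta_{t,x_i}F\geq-\theta dF$. Since $\Delta_{t,x_i}F$ has integral zero, its total variation is at most $2\theta d\,\mathcal Z_t$. By \eqref{eq:geodesic}, the sum in \eqref{eq:second} is therefore at least $-C\alpha N\mathcal Z_t$. This proves \eqref{eq:convex}. At $t=0$, integrating out $N-1$ variables also yields
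\begin{equation}\label{eq:laprho}
\|\Delta\rho\|_{\mathrm{TV}}\leq2\theta d.
\end{equation}

\emph{Step 3: comparison with the Bergman ensemble.} Let $\mathcal G_t=\int|\Psi|^2_{k\phi_t}\d\mu^{\otimes N}$. Jensen's inequality and $\mu_t\leq2^d\mu$ give $\mathcal Z_t\leq(2^{dN}\mathcal G_t)^\alpha$.

Let $\Pi_t$, $\mathcal B_{k,t}$ and $(s_{i,t})$ be the Bergman projection, the diagonal kernel and an orthonormal basis for $(k\phi_t,\mu)$. The formulas for the mean and variance of a determinantal linear statistic give
\[
(\log\mathcal G_t)''=k^2\sum_i\|(1-\Pi_t)(\dot\phi_ts_{i,t})\|^2-k\int\ddot\phi_t\,\mathcal B_{k,t}\,\d\mu.
\]
We have $k\omega_t+\operatorname{Ric}\omega\geq(k-C)\omega_t$. H\"ormander's estimate \citep[Chapter VIII, Section 6]{Dem} then says that $\|(1-\Pi_t)\sigma\|^2\leq(k-C)^{-1}\|\bar\partial\sigma\|^2_{\omega_t}$ for smooth sections $\sigma$. Hence, by \eqref{eq:geodesic},
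\[
(\log\mathcal G_t)''\leq\int\big(C|v_t|^2-k\gamma_t\big)\mathcal B_{k,t}\,\d\mu\leq CN.
\]
Moreover $\mathcal G_0=N!$, and $(\log\mathcal G)'(0)=-kN\int f\,\d\mu+O(N)$ by \eqref{eq:TYZ}. Thus
\begin{equation}\label{eq:Zupper}
\log\mathcal Z_{t_0}\leq-t_0\theta N\int f\,\d\mu+C\alpha N\log k.
\end{equation}

\emph{Step 4: conclusion.} Jensen's inequality and Proposition~\ref{prop:det} give $\log\mathcal Z_0\geq-C\alpha N(\log k)^2$. Direct differentiation gives $(\log\mathcal Z)'(0)=N\int(\Delta f-\theta f)\rho\,\d\mu$. By \eqref{eq:convex},
\[
t_0(\log\mathcal Z)'(0)\leq\log\mathcal Z_{t_0}-\log\mathcal Z_0+C\alpha N.
\]
With \eqref{eq:Zupper}, this yields $t_0\int(\Delta f-\theta f)(\rho-1)\,\d\mu\leq C\alpha(\log k)^2$. The same argument applies to $-f$.
\end{proof}

\section{Delocalization at independent nodes}\label{sec:var}

The nodes are again independent. The goal of this section is the following estimate.

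\begin{theorem}\label{thm:var}
If $d\geq2$, then
\[
\sigma^2:=\E\|u-\bar u\|_2^2\leq C(\log k)^7+C(\log k)^4\|\bar u\|_1.
\]
\end{theorem}

Note that $\sigma$ is finite by \eqref{eq:compact}.

\subsection{An infrared bound}

For $1\leq n\leq N$, let $\F_n$ be the $\sigma$-field generated by $X_{n+1},\dots,X_N$, and let $u_n=\E[u\mid\F_n]\in\mathrm{PSH}_k$. Thus $u_1=u$ and $u_N=\bar u$. For $n\geq2$, consider the symmetric kernel
\[
-\E[H(x,y,X_3,\dots,X_N)\mid\F_n].
\]
Project it onto mean-zero functions in each variable, and call the result $A_n(x,y)$. We also write $A_n$ for the corresponding Hilbert--Schmidt operator on $L^2(\mu)$. We have $A_n=\E[A_2\mid\F_n]$, so $\E A_n=A_N$.

By the symmetry of $H$,
\begin{equation}\label{eq:increment}
u_{n-1}-u_n=-A_n(\cdot,X_n).
\end{equation}
These are martingale increments, and $X_n$ is independent of $\F_n$. Therefore
\begin{equation}\label{eq:martingale}
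\sigma^2=\sum_{n=2}^N\E\|A_n\|^2_\HS.
\end{equation}

\begin{lemma}\label{lem:infrared}
Almost surely, $A_n\geq0$, and every smooth $(1,0)$-vector field $v$ satisfies
\begin{equation}\label{eq:infrared}
\langle A_n\dv v,\dv v\rangle\leq\frac1{n-1}\int|v|^2\,\d m_{u_n}.
\end{equation}
If $v$ has compact support in an open set $B$, then also
\begin{equation}\label{eq:localinfrared}
\langle A_2\dv v,\dv v\rangle\leq\E\Big[\mathbf 1_{\{X_2\in B\}}\int|v|^2\,\d m_u\ \Big|\ \F_2\Big].
\end{equation}
\end{lemma}

\begin{proof}
Almost surely, the sections vanishing at $X_3,\dots,X_N$ form a plane. For a suitable basis $s,s'$ of it, $\Psi(x,y,X_3,\dots,X_N)=s(x)s'(y)-s'(x)s(y)$. With $\tau=s/s'$,
\[
H(x,y,X_3,\dots,X_N)=\log|\tau(x)-\tau(y)|^2+\log|s'(x)|^2_{k\phi}+\log|s'(y)|^2_{k\phi}.
\]
The projection removes the last two terms. For the first term, use
\[
-\log|z-w|^2=\int_0^\infty\big(e^{-t|z-w|^2}-e^{-t}\big)\frac{\d t}t.
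\]
The sign of the integrand does not depend on $t$, so Fubini's theorem applies. Gaussian kernels are positive definite, hence $A_2\geq0$. Taking conditional expectations gives $A_n\geq0$.

Now freeze $X_{n+1},\dots,X_N$, and let $V=(v(x_1),\dots,v(x_n))$ on $\M^n$. Since $\log|\Psi|^2$ is plurisubharmonic, the distribution $H_{V\bar V}+k|V|^2$ is a positive measure. We integrate it against $\mu^{\otimes n}$.

Each of the $n$ diagonal terms is the integral of $(\partial_a\partial_{\bar b}u_n+kg_{a\bar b})v^a\bar v^b$. A positive Hermitian form is bounded by its trace, so this is at most $\int|v|^2\d m_{u_n}$. After two integrations by parts, each of the $n(n-1)$ off-diagonal terms equals $-\langle A_n\dv v,\dv v\rangle$. The total is nonnegative, which is \eqref{eq:infrared}.

For \eqref{eq:localinfrared}, take $n=2$ and integrate against $\zeta(x_1)\zeta(x_2)\,\d\mu^{\otimes2}$, where $\zeta$ is smooth, $0\leq\zeta\leq\mathbf 1_B$, and $\zeta=1$ on the support of $v$. The off-diagonal terms are unchanged. Each diagonal term is at most the right-hand side of \eqref{eq:localinfrared}.
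\end{proof}

Here is where the critical dimension comes from. If $m_{u_n}$ had density $O(k)$, then \eqref{eq:infrared} would give $A_n\leq C\frac kn(-\Delta)^{-1}$ almost surely, and $\E A_n\leq C\frac kN(-\Delta)^{-1}$. Using each bound once in \eqref{eq:martingale}, the length scale $r\geq k^{-1/2}$ would contribute at most $C(kr^2)^{2-d}\log N$. We have no such bound on the density, and Lemma~\ref{lem:tail} will take its place.

\subsection{Decomposition into scales}

Let $\eta$ be a real even Schwartz function with $\eta(0)=1$, whose Fourier transform is supported in a small interval. For dyadic $r$, set
\[
K_r=\eta(r\sqrt{-\Delta}),\qquad P_r=r^2\Delta K_r.
\]
By finite propagation speed and elliptic estimates \citep{CGT}, the smooth kernel of $K_r$ is supported in $\{\dist(x,y)<r\}$ and satisfies
\begin{equation}\label{eq:kernel}
|K_r(x,y)|+r|\nabla_xK_r(x,y)|\leq Cr^{-2d}.
\end{equation}
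The self-adjoint operators $P_r$ are uniformly bounded on $L^2(\mu)$. Since $\eta$ does not vanish near $0$, we have $\sum_rP_r^2\geq c$ on mean-zero functions. Also, by \eqref{eq:kernel},
\begin{equation}\label{eq:Ppsi}
|P_r\psi|\leq C(D_r^\psi+kr^2),\qquad\psi\in\mathrm{PSH}_k.
\end{equation}

Let $T_{n,r}=P_rA_nP_r\geq0$, and let $Q_{n,r}(x)=T_{n,r}(x,x)\geq0$ be the diagonal of its kernel. We have $0\leq cA_n\leq\sum_rA_n^{1/2}P_r^2A_n^{1/2}$, and the summand of index $r$ has the same nonzero eigenvalues as $T_{n,r}$. Hence
\begin{equation}\label{eq:blocks}
\|A_n\|_\HS\leq C\sum_r\|T_{n,r}\|_\HS,\qquad\|A_n\|_{\mathrm{op}}\leq C\sum_r\|T_{n,r}\|_{\mathrm{op}}.
\end{equation}

\begin{lemma}\label{lem:blocks}
Let $2\leq n\leq N$, and let $r$ be dyadic.
\begin{enumerate}
\item[(a)] $T_{n,r}\leq\frac C{n-1}D_r^{u_n}$, where the right-hand side acts by multiplication.
\item[(b)] $\E Q_{n,r}(x)\leq C(kr^2)^{-d}D_r^{\bar u}(x)$ for all $x$.
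\item[(c)] There is a constant $C_2$ such that, for $r\geq k^{-1/2}$, all $x$ and all $t\geq0$,
\[
\E(Q_{n,r}(x)-C_2t)_+\leq C\log k\ \E(D_r^u(x)-t)_++Ck^{-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $P_rf=\dv v$ with $v=r^2\nabla K_rf$. By \eqref{eq:kernel} and the Cauchy--Schwarz inequality, $|v(y)|^2\leq Cr^{2-2d}\int_{B(y,r)}|f|^2\d\mu$. So $\int|v|^2\d m_{u_n}\leq C\int|f|^2D_r^{u_n}\d\mu$, and \eqref{eq:infrared} applies.

(b) We have $Q_{n,r}(x)=\langle A_n\dv v,\dv v\rangle$ with $v=r^2\nabla K_r(\cdot,x)$. This field is supported in $B(x,r)$ and is bounded by $Cr^{1-2d}$. Therefore
\begin{equation}\label{eq:pointfield}
\int|v|^2\d m_\psi\leq Cr^{-2d}D_r^\psi(x),\qquad\psi\in\mathrm{PSH}_k.
\end{equation}
Since $\E Q_{n,r}=Q_{N,r}$, the claim follows from \eqref{eq:infrared} with $n=N\asymp k^d$.

(c) Let $B=B(x,2r)$. By \eqref{eq:localinfrared} and \eqref{eq:pointfield},
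\[
Q_{2,r}(x)\leq C_2\,\E[D_r^u(x)\mid\F_2,\ X_2\in B].
\]
Let $\nu$ be the number of nodes among $X_2,\dots,X_N$ that lie in $B$. We use Jensen's inequality, and then the symmetry of $u$ in these nodes:
\[
\E(Q_{n,r}(x)-C_2t)_+\leq C_2\,\E\big[(D^u_r(x)-t)_+\mid X_2\in B\big]=C_2\,\E\Big[(D_r^u(x)-t)_+\frac{\nu}{\E\nu}\Big].
\]
The variable $\nu$ is binomial with $\E\nu\geq c$. By Chernoff's bound, the event $\{\nu>\log k\cdot\E\nu\}$ has probability at most $(e/\log k)^{c\log k}$, which decays faster than any power of $k$. The last integrand is always at most $CkN$, so this event contributes $O(k^{-2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

Set $a=\|\bar u\|_1$ and $\Sigma_r=\sum_{n=2}^N\E\|T_{n,r}\|_\HS^2$. By \eqref{eq:martingale}, \eqref{eq:blocks} and Minkowski's inequality,
\begin{equation}\label{eq:Minkowski}
\sigma\leq C\sum_r\Sigma_r^{1/2}.
\end{equation}

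\emph{Scales $r\leq k^{-1/2}$.} We have $\|T_{n,r}\|_\HS\leq C\|P_rA_n\|_\HS$. By \eqref{eq:increment},
\[
\sum_n\E\|P_rA_n\|_\HS^2=\E\|P_r(u-\bar u)\|_2^2\leq\E\|P_ru\|_2^2.
\]
Since $\E\|u\|_1\leq a+\sigma$, the bound \eqref{eq:Ppsi} and Corollary~\ref{cor:small} give
\begin{equation}\label{eq:smallscales}
\Sigma_r\leq Ckr^2\big(1+(a+\sigma)\log k\big).
\end{equation}

\emph{Scales $r>k^{-1/2}$.} Fix $n$, and write $Q=Q_{n,r}$, $D=D_r^{u_n}$ and $q=kr^2\geq1$. Since $T_{n,r}\geq0$, Lemma~\ref{lem:blocks}(a) gives
\begin{equation}\label{eq:traceproduct}
\|T_{n,r}\|_\HS^2\leq\frac C{n-1}\operatorname{tr}(T_{n,r}D)=\frac C{n-1}\int QD\,\d\mu.
\end{equation}
We shall decompose $D$ into layers by \eqref{eq:layers}.

For a dyadic $R\geq r$, define the deterministic set
\[
G_R=\{D^{\bar u}_{5R}\leq C_0C_1kR^2\}.
\]
On its complement, apply Lemma~\ref{lem:tail} with $(\psi,\psi_0)=(\bar u,0)$, radius $5R$, $t=C_1kR^2$ and $p=1$. Together with Lemma~\ref{lem:blocks}(b), this gives
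\begin{equation}\label{eq:badset}
kR^2\int_{\M\setminus G_R}\E Q\,\d\mu\leq CkR^2q^{-d}\frac{r^2}{R^2}\,a\leq Ca.
\end{equation}
On $G_R$, apply Lemma~\ref{lem:tail} with $(\psi,\psi_0)=(u,\bar u)$, radius $R$, $t=C_0C_1kR^2$ and $p=2$. By \eqref{eq:Lelong}, there is a constant $\Gamma$ such that $D_r^u>t_R:=\Gamma kR^2$ implies $D_R^u>C_0t$. Hence
\begin{equation}\label{eq:goodset}
kR^2\int_{G_R}\E(D^u_r-t_R)_+\,\d\mu\leq C\frac{r^2}{R^2}\sigma^2.
\end{equation}
Pointwise, we have
\[
Q\,\mathbf 1_{\{D>2t_R\}}\leq(Q-C_2t_R)_++C_2(D-t_R)_+.
\]
Lemma~\ref{lem:blocks}(c) bounds the expectation of the first term. For the second, $D=\E[D_r^u\mid\F_n]$, so $\E(D-t_R)_+\leq\E(D_r^u-t_R)_+$. Combining these bounds with \eqref{eq:badset} and \eqref{eq:goodset},
\begin{equation}\label{eq:onelayer}
kR^2\,\E\int Q\,\mathbf 1_{\{D>2t_R\}}\,\d\mu\leq Ca+C\frac{r^2}{R^2}\sigma^2\log k+\frac Ck.
\end{equation}

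Let $\Lambda\geq1$ be a parameter, and apply \eqref{eq:layers} with constant $2\Gamma$ and $R_0=r\sqrt\Lambda$. By Lemma~\ref{lem:blocks}(b) and \eqref{eq:Lelong}, the first term of \eqref{eq:layers} contributes
\[
C\Lambda q\int\E Q\,\d\mu\leq C\Lambda q^{2-d}\leq C\Lambda.
\]
This is the only use of the assumption $d\geq2$. We sum \eqref{eq:onelayer} over dyadic $R\geq R_0$, and then sum \eqref{eq:traceproduct} over $n$. The result is
\begin{equation}\label{eq:largescales}
\Sigma_r\leq C\log k\,\Big(\Lambda+a\log k+\frac{\log k}\Lambda\,\sigma^2\Big).
\end{equation}

\emph{Conclusion.} There are $O(\log k)$ scales in \eqref{eq:largescales}, and the square roots of \eqref{eq:smallscales} form a geometric series. So \eqref{eq:Minkowski} gives
\[
\sigma^2\leq C\Lambda(\log k)^3+Ca(\log k)^4+C\frac{(\log k)^4}{\Lambda}\sigma^2+C\sigma\log k.
\]
Take $\Lambda$ to be a large multiple of $(\log k)^4$, so that the third term is at most $\sigma^2/4$. The last term is at most $\sigma^2/4+C(\log k)^2$. Since $\sigma$ is finite, the theorem follows.\qed

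\section{Proof of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $h$ be smooth and real, with mean zero and $\|h\|_\infty\leq1$. Then
\[
\int h(\rho-1)\,\d\mu=\int_0^\infty e^{-s\theta}I(s)\,\d s,\qquad I(s):=\int\big((\theta-\Delta)e^{s\Delta}h\big)(\rho-1)\,\d\mu.
\]
For $s\leq1/k$, \eqref{eq:laprho} gives $|I(s)|\leq C\theta$, so this range contributes $O(\alpha)$.

For $1/k\leq s\leq1$, the heat estimates $\|e^{s\Delta}h\|_{\mathscr C^j}\leq c_js^{-j/2}$ show that $se^{s\Delta}h$ is admissible with $r=\sqrt s$. Proposition~\ref{prop:ward} gives $|I(s)|\leq C\alpha k^\epsilon(\log k)^2/s$.

For $s\geq1$, the function $e^{\lambda_1s}e^{s\Delta}h$ is admissible with $r=1$, so $|I(s)|\leq C\alpha k^\epsilon(\log k)^2e^{-\lambda_1s}$.

The constants do not depend on $h$. Since $\rho-1$ has mean zero, we obtain $\|\rho-1\|_1\leq C\alpha k^\epsilon(\log k)^3$. As $\epsilon$ is arbitrary, this is the first claim.

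For the second claim we may assume that $f$ is real with mean zero. The function $(1+\theta)(\theta-\Delta)^{-1}f$ is bounded in every Sobolev norm, uniformly in $\theta$. It is therefore admissible with $r=1$ and constants depending on $f$. Apply Proposition~\ref{prop:ward} and use $\alpha/(1+\theta)\leq1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix $k$ and let $\alpha\downarrow0$. Since $H$ is integrable and bounded above, $(e^{\alpha H}-1)/\alpha\to H$ in $L^1$. Hence $(\rho_{k,2\alpha}-1)/\alpha\to\bar u$ in $L^1$. Theorem~\ref{thm:bias} is uniform in $\beta$, so $\|\bar u\|_1\leq C_\epsilon k^\epsilon$. Theorem~\ref{thm:var} then gives $\sigma\leq C_\epsilon k^\epsilon$. Dividing by $k$ proves (i).

(ii) Let $\psi=\log|s|^2_{k\phi}-ka$. The measure $m_\psi$ is carried by the zero set $Z$ of $s$, and $\psi$ has Lelong number at least one at each point of $Z$. By \eqref{eq:Lelong}, there is $c'>0$ such that $D^\psi_r\geq c'$ on $S_0=\{\dist(\cdot,Z)<r/2\}$ for all $r\leq1$.

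Choose $r$ with $C_0C_1kr^2=c'/2$. Lemma~\ref{lem:tail}, with $\psi_0=0$, $R=r$, $t=C_1kr^2$ and $p=1$, gives $\int_{S_0}D^\psi_r\,\d\mu\leq C\|\psi\|_1$. By Fubini's theorem, this integral is at least $cr^2m_\psi(Z)\geq c$. Hence $\|\psi\|_1\geq c$.

(iii) Lemma~\ref{lem:blocks}(a) gives $\|T_{n,r}\|_{\mathrm{op}}\leq Ck/(n-1)$. By \eqref{eq:Ppsi} and \eqref{eq:Lelong}, $\|P_r\psi\|_2\leq Ckr$ on $\mathrm{PSH}_k$. So \eqref{eq:increment} also gives $\|T_{n,r}\|_{\mathrm{op}}\leq C\|P_rA_n\|_\HS\leq Ckr$. Using the first bound for $r\geq1/N$ and the second for $r<1/N$, we get from \eqref{eq:blocks}
\[
\|A_n\|_{\mathrm{op}}\leq\frac{Ck\log N}{n-1}\qquad\text{almost surely}.
\]
We may assume that $f$ has mean zero. Then $f=\dv v$ with $v=\nabla\Delta^{-1}f$ and $|v|\leq C\|f\|_\infty$. By \eqref{eq:infrared}, $\E\langle A_nf,f\rangle=\langle A_Nf,f\rangle\leq Ck\|f\|_\infty^2/N$. Finally, by \eqref{eq:increment} and $A_n\geq0$,
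\[
\Var\Big(\int fu\,\d\mu\Big)=\sum_n\E\|A_nf\|_2^2\leq\sum_n\E\big[\|A_n\|_{\mathrm{op}}\langle A_nf,f\rangle\big]\leq C\|f\|^2_\infty\frac{k^2(\log N)^2}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:divisor}]
As currents, $k^{-1}[Z]-\omega=\ddc(\widehat\phi_k-\phi)$. Move $\ddc$ onto $\Theta$ and apply Theorem~\ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KE}]
Take $\mu=\mu_\KE$, and let $\phi$ be the logarithm of its density in holomorphic coordinates. This is a weight on $K_\M$, and the K\"ahler--Einstein equation says that \eqref{eq:MA} holds. The canonical process is \eqref{eq:gibbs} with $\beta=2/k$. Hence $\mu_k=\rho\mu$, with $\|\rho-1\|_1\leq Ck^{-1+\epsilon}$ by Theorem~\ref{thm:bias}.

Next, $\omega_k-\omega_\KE=\ddc\log\rho$. The function $\log\rho$ is $\omega$-plurisubharmonic, because integration over parameters preserves log-plurisubharmonicity. Its supremum is nonnegative. By \citet{Tia}, every $\omega$-plurisubharmonic $\psi$ satisfies $\int e^{-c(\psi-\sup\psi)}\d\mu\leq C$, so $\int\rho^{-c}\d\mu\leq C$. Splitting at the level $\rho=e^{-T}$ gives
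\[
\|\log\rho\|_1\leq(1+T)\|\rho-1\|_1+Ce^{-cT/2}.
\]
Taking $T$ to be a large multiple of $\log k$ proves the first claim.

For the second, we use a theorem of \citet{ALOV}: for vectors $w_j\in\mathbb C^N$ and $0<\alpha\leq1$, the polynomial $\sum_{|S|=N}|\det(w_j)_{j\in S}|^{2\alpha}\prod_{j\in S}z_j$ is log-concave on the positive orthant. (\citet{Zha} applies this circle of ideas to real log-gases.) Approximating $\mu$ weakly by discrete measures, we find that
\[
t\longmapsto\log\int|\Psi|_{k\phi}^{2\alpha}\prod_i(1+tf(x_i))\,\d\mu^{\otimes N}
\]
is concave near $0$. Its second derivative at $0$ is $\Var(\sum_if(X_i))-N\E f(X_1)^2$. The average therefore has variance at most $\|f\|^2_\infty/N$, and the first claim bounds its bias.
\end{proof}

\section{A detailed example: projective space}\label{sec:example}

Let $\M=\mathbb{CP}^d$ and $L=\mathcal O(1)$, with the Fubini--Study weight and measure. Sections of $L^k$ are polynomials $p$ of degree at most $k$ on $\mathbb C^d$, with $|p(z)|^2_{k\phi}=|p(z)|^2(1+|z|^2)^{-k}$, and $N=\binom{k+d}d$.

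Draw $N$ independent nodes. Let $\ell_1,\dots,\ell_N$ be their Lagrange polynomials, normalized by $|\ell_i(X_j)|_{k\phi}=\delta_{ij}$.

\begin{proposition}\label{prop:projective}
For every $x\in\mathbb{CP}^d$ and every $i$,
\[
\E\big(\log|\ell_i(x)|^2_{k\phi}\big)^2=2\,\E\|u\|_2^2.
\]
This quantity equals $2k$ if $d=1$, and is at most $C_d(\log k)^7$ if $d\geq2$.
\end{proposition}

\begin{proof}
We have $\log|\ell_1(x)|^2_{k\phi}=u(x)-u(X_1)$, where $X_1$ is independent of $u$ and $\int u\,\d\mu=0$. By unitary invariance, the law of $u(x)$ does not depend on $x$. This gives the identity, and also shows that $\bar u=0$. For $d\geq2$, apply Theorem~\ref{thm:var}.

For $d=1$, the polynomial $\ell$ is a product of $k$ linear factors, and
\[
u(x)=\sum_{j=2}^{k+1}\Big(1+\log\frac{|x-X_j|^2}{(1+|x|^2)(1+|X_j|^2)}\Big).
\]
The fractions are independent and uniform on $[0,1]$, so each summand has mean $0$ and variance $1$.
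\end{proof}

For $d=1$, the central limit theorem gives $\E\|\widehat\phi_k-\phi\|_1\sim\sqrt{2/(\pi k)}$, as stated in the introduction. At a given point, a typical Lagrange polynomial then has size $\exp(\pm c\sqrt k)$.

For $d\geq2$, Chebyshev's inequality shows that, at a given point and with probability tending to one, all but $o(N)$ of the Lagrange polynomials have size between $\exp(-(\log k)^4)$ and $\exp((\log k)^4)$. The same proof applies whenever a group of automorphisms of $(L,\phi)$ acts transitively on $\M$, for instance on Grassmannians.

\section{Conclusion and perspectives}\label{sec:conclusion}

In complex dimension at least two, independent nodes and one linear solve recover the solution of the Monge--Amp\`ere equation with the best exponent available to any section of $L^k$. The bound of order $1/k$ on the bias of the Bergman ensemble extends, up to a factor $k^\epsilon$, to every $\beta\in(0,2]$. This includes the canonical process, for which no kernel is available.

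Three questions remain open. First, the factor $k^\epsilon$ comes from truncating the geodesic in Section~\ref{sec:bias}. It becomes a power of $\log k$ on homogeneous manifolds, but we do not know the true power. The count after Lemma~\ref{lem:infrared} suggests that $\E\|u\|_2^2$ has order $\log k$ for $d=2$ and is bounded for $d\geq3$, if the factor $\log N$ there is an artefact.

Second, for $\beta>0$ we have bounded the bias, but not the error of the hypersurface through a single sample.

Third, Proposition~\ref{prop:projective} controls the typical values of the Lagrange polynomials, and not their maxima. A polynomial bound on the Lebesgue constant of independent nodes for $d\geq2$ would require tail estimates for the operators $A_n$ that our argument does not provide.

\end{document}
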